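# A Parallel Algorithm and the Minimax Rate for Gaussian Compressed Sensing from Many Channels with Different Unknown Log-Concave Noises

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies the recovery of a $k$-sparse signal in $\mathbb R^d$ from $N$ channels, where $N$ is unrestricted. Each channel has its own Gaussian matrix, at least four measurements, and independent noise with its own unknown log-concave law. The sparsity and a crude bound on the signal norm are given. We determine the minimax error up to an absolute constant, in the regime where it is below a small multiple of the least noise scale. It is the radius at which an explicit sum of channel informations equals $D=k\log(ed/k)$, and a parallel polynomial-time algorithm attains it. No method has a better rate, even if it knows every noise law up to an offset and a gain. Exact knowledge of the laws improves the error by a factor of order at most $\sqrt{1+N/D}$, and uniform noise attains this factor. With three measurements per channel, the rate is unattainable. For arbitrary noise independent of the matrices, the algorithm still returns an error bound that is valid with high probability.

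**Keywords:** parallel algorithm; signal recovery; unknown noise; log-concave density; minimax rate; incidental parameters

**MSC:** 94A12; 62C20; 62J05; 65K05

## 1. Introduction

Let $s^*\in\mathbb R^d$ be $k$-sparse, that is, have at most $k$ nonzero entries, where $1\le k\le d$. Assume that it is observed through $N$ *channels*,
$$t_i=A_is^*+\epsilon_i,\qquad A_i\in\mathbb R^{M_i\times d},\quad i=1,\dots,N, \tag{1}$$
whose noises $\epsilon_i$ may follow different laws. Two laws are of the same *type* if they differ only by an offset and a positive gain. We write $D=k\log(ed/k)$ and $M=\sum_iM_i$.

In 2022, Suantai et al. [1] considered (1) with the aim of removing the noise without knowing its type. They attached a LASSO problem to each channel and applied the following method to the forward–backward mappings $\Theta_i$ of these problems.

---
**Algorithm 1** ([1], Algorithm 6): Take $s_1\in\mathbb R^d$, $Q_0=\mathbb R^d$ and $\alpha_n^i\in[0,1]$.

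(STEP 1) For every $i$, form $t_n^i=(1-\alpha_n^i)s_n+\alpha_n^i\Theta_is_n$. Let $\bar t_n$ be the one farthest from $s_n$.

(STEP 2) Put $C_n=\{v:\|\bar t_n-v\|\le\|s_n-v\|\}$ and $Q_n=\{v\in Q_{n-1}:\langle s_1-s_n,s_n-v\rangle\ge0\}$.

(STEP 3) Let $s_{n+1}$ be the projection of $s_1$ onto $C_n\cap Q_n$, and repeat.

---

Their experiments with Gaussian matrices suggest that additional channels help. Their convergence theorem, however, presupposes a common solution of the $N$ problems and does not bound its distance from $s^*$. This leaves two questions. How accurately can $s^*$ be recovered when every channel has its own unknown noise? What is lost by not knowing the noise?

For one unknown law with finite Fisher information, Stone [2] and Bickel [3] showed that asymptotically nothing is lost, under suitable identifiability conditions. More recently, Feng et al. [4] learned the asymptotically best convex loss. Kao et al. [5] adapted to irregular symmetric laws, and Compton and Valiant [6] treated location estimation for centered mixtures of symmetric log-concave laws, both up to logarithmic factors. In compressed sensing, Petersen and Jung [7] studied decoders for an unknown noise level.

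Work on many unknown laws has focused on unknown variances. It began with Neyman and Scott [8] and includes the block-weighted LASSO of Massias et al. [9]. The closest recent work is by Compton and Schramm [10]. They study finite-sample regression in two models: one unknown law for all measurements, and a separate unknown variance for each measurement. To our knowledge, the optimal error with a growing number of laws of unknown shape has not been determined.

To state the answer, let $f$ be a log-concave density with distribution function $F$, and set
$$q(p)=f(F^{-1}(p)),\qquad b(p)=\frac{q(p)}{\min\{p,1-p\}},\qquad \sigma_f=\frac1{q(1/2)}.$$
Thus $b$ is the two-sided hazard rate at the quantile $p$, and $\sigma_f$ is the scale of $f$. If channel $i$ has noise density $f_i$, with corresponding $b_i$ and $\sigma_i$, define
$$J_i(r)=M_i\int_{1/M_i}^{1-1/M_i}\min\{1,r^2b_i(p)^2\}\,dp,\qquad J=\sum_{i=1}^NJ_i, \tag{2}$$
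$$r(x)=\inf\{r>0:J(r)\ge x\},\qquad r_*=r(D),$$
with $\inf\emptyset=\infty$. The integral omits the quantiles that a channel cannot locate from its own $M_i$ measurements. This changes each $J_i$ by at most $2$, but over many channels it can change the rate polynomially.

In this work, we prove that $r_*$ is the minimax rate for Gaussian matrices and independent log-concave noises, provided that all $M_i\ge4$ and $r_*$ is below a small multiple of $\min_i\sigma_i$. The upper bound comes from a parallel algorithm that knows nothing about the noise (Theorem 1). It needs $k$ and a bound $R\ge\|s^*\|$ with $\log_2(R/r_*)\le\lfloor e^D\rfloor$. The lower bound holds even when all the types are known (Theorem 2 and Corollary 1). We then find the worst-case price of not knowing the laws exactly (Theorem 3 and Example 1), and we show that four measurements per channel cannot be replaced by three (Theorem 4).

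Several ideas are borrowed. Weighting a group by its inverse squared spread, at a cost of two degrees of freedom, goes back to [8], and our score is modeled on Stein's vector field $x/(\rho^2+\|x\|^2)$ [11]. Lemma 1 uses the change of variables behind Ramer's formula [12]. Gaussian smoothing of the data appears in [2,13], and the sparse step is iterative hard thresholding [14]. Lemma 5 integrates by parts over a prior, as in the van Trees inequality [15].

## 2. Main Results

In this section, we present the algorithm and prove the upper and lower bounds. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The letter $g$ denotes a standard Gaussian vector, and $G$ a standard Gaussian variable, independent of the noise. Estimators may be randomized.

We use four conditions.

(C1) The entries of all $A_i$ are independent $N(0,1)$ variables, the noise is independent of them, and $s^*$ is a fixed $k$-sparse vector.

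(C2) $M_i\ge4$ for all $i$.

(C3) All noise entries are independent, and those of channel $i$ have a log-concave density $f_i$.

(C4) $r_*\le c_0\min_i\sigma_i$, where $c_0\in(0,1)$ is an absolute constant fixed in Corollary 1.

No symmetry or centering is assumed. Under (C2) and (C3), inequality (6) below gives $J_i(r)\ge\frac12M_i\min\{1,4r^2/\sigma_i^2\}$. So (C4) holds whenever the channels with scale within a factor $2$ of the least scale have $CD$ measurements in total. For identical channels, this is the usual requirement $M\ge CD$.

We first define the score of one channel. Let $z\in\mathbb R^m$, $m\ge4$, have ordered entries $z_{(1)}\le\dots\le z_{(m)}$. Let $\ell$ be the largest integer with $4^{\ell+1}\le m$, and list the ranks
$$1,\ 4,\ \dots,\ 4^\ell,\quad m+1-4^\ell,\ \dots,\ m-3,\ m.$$
For $\ell=0$ the list is just $1,m$. A *block* $B=[a,a']$ is a pair of consecutive ranks in this list. There are $\ell$ lower blocks, one central block and $\ell$ upper blocks. For $\rho>0$, put
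$$\nu_B=a'-a\ge3,\qquad \Delta_B=z_{(a')}-z_{(a)},\qquad w_B=\frac{\rho}{\sqrt{\rho^2+\Delta_B^2}},$$
and define
$$W_\rho(z)=\sum_B\nu_Bw_B^2,\qquad \psi_\rho(z)_j=\frac1\rho\int_{z_{(4^\ell)}}^{z_j}\sum_Bw_B^2\,\mathbf 1_{[z_{(a)},z_{(a')}]}(x)\,dx. \tag{3}$$
For a vector made of $N$ channels, $W_\rho$ is the sum of the channel values and $\psi_\rho$ is their concatenation. We write $A,t,\epsilon$ for the stacked data.

---
**Algorithm 2:** Take $k$, $R\ge\|s^*\|$, an integer $T\ge1$ and $\delta\in(0,1)$. Put $\bar D=D+\log(T/\delta)$, $\rho_n=2^{-n}R$, $s_0=0$ and $n=0$.

(STEP 1) In parallel over $i$, draw a fresh $\zeta_i\sim N(0,I_{M_i})$ and compute
$$z_i=t_i-A_is_n+\rho_n\zeta_i,\qquad \psi_i=\psi_{\rho_n}(z_i),\qquad W_i=W_{\rho_n}(z_i).$$

(STEP 2) If $n=T$ or $\sum_iW_i<C_0\bar D$, stop and return $(s_n,\rho_n)$.

(STEP 3) Compute
$$x_n=s_n+\rho_n\frac{\sum_iA_i^{\top}\psi_i}{\sum_i\langle\zeta_i,\psi_i\rangle},$$
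with $x_n=s_n$ if the denominator vanishes.

(STEP 4) Keep the $k$ entries of $x_n$ of largest modulus and round them to the nearest multiples of $\rho_{n+1}/\sqrt k$. Set the other entries to zero, and call the result $s_{n+1}$.

(STEP 5) Increase $n$ by one and return to (STEP 1).

---

Here $C_0$ is a large absolute constant. One iteration takes $O(Md+M\log M)$ operations. The analysis rests on the next lemma, which holds for every noise vector.

**Lemma 1.** *Assume (C2). Let $\epsilon\in\mathbb R^M$ be fixed and $\rho\le\tau\le2\rho$. Put $\psi=\psi_\rho(\epsilon+\tau g)$ and $W=W_\rho(\epsilon+\tau g)$. Then $\|\psi\|^2\le14W$, and*
$$\mathbb P\big(\langle g,\psi\rangle<W/5-100u\big)\le e^{-u}\qquad\text{for all }u>0.$$

**Proof.** For the first assertion, consider one channel and write $\psi=\sum_B\psi^B$ as in (3). The vector $\psi^B$ has at most $2\nu_B$ nonzero entries, each of modulus at most $w_B^2\Delta_B/\rho\le w_B$. Hence
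$$|\langle\psi^B,\psi^{B'}\rangle|\le2\kappa_{BB'}\,(\sqrt{\nu_B}\,w_B)(\sqrt{\nu_{B'}}\,w_{B'}),\qquad \kappa_{BB'}=\sqrt{\frac{\min\{\nu_B,\nu_{B'}\}}{\max\{\nu_B,\nu_{B'}\}}}.$$
The lower blocks have sizes $3\cdot4^j$, so do the upper blocks, and the central block is the largest. Every row sum of the symmetric matrix $(\kappa_{BB'})$ is therefore at most $7$. This gives $\|\psi\|^2\le14W$.

For the second assertion, let $\lambda=1/100$ and $\theta=\lambda\tau/\rho\in[\lambda,2\lambda]$. Consider the map $z\mapsto z+\lambda\tau\psi_\rho(z)$ on a region where the entries of each channel have a fixed strict order. In each channel, use $z_{(4^\ell)}$ and the consecutive spacings as linear coordinates. The map fixes $z_{(4^\ell)}$ and multiplies the $\nu_B$ spacings of block $B$ by $1+\theta w_B^2$. Moreover,
$$\frac{d}{d\Delta_B}\big[\Delta_B(1+\theta w_B^2)\big]=1+\theta w_B^2(2w_B^2-1)\ge1-\theta w_B^2>0.$$
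So the map sends each such region injectively into itself. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ and $\nu_B\ge3$, its Jacobian determinant $\mathcal D$ satisfies
$$\log\mathcal D\ge\sum_B\big[(\nu_B-1)\log(1+\theta w_B^2)+\log(1-\theta w_B^2)\big]\ge\theta\big(\tfrac13-\theta\big)W\ge0.3\lambda W.$$
In the variable $g$, the map is $g\mapsto g+\lambda\psi$. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\mathcal D\exp\big(-\lambda\langle g,\psi\rangle-\tfrac12\lambda^2\|\psi\|^2\big)\Big]\le1.$$
As $\frac12\lambda^2\|\psi\|^2\le0.07\lambda W$, we get $\mathbb E\exp\big(\lambda(W/5-\langle g,\psi\rangle)\big)\le1$. Markov's inequality finishes the proof. □

Next, fix a log-concave density $f$ and an integer $m\ge4$, and write $\sigma=\sigma_f$. Put
$$y_r=\min\{1,rb\},\qquad J_f(r)=m\int_{1/m}^{1-1/m}y_r^2\,dp,\qquad J_f^0(r)=m\int_0^1y_r^2\,dp. \tag{4}$$
The function $q$ is positive and concave on $(0,1)$ ([16], Proposition A.1). We set $q(0)=q(1)=0$. Concavity gives
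$$b(p')\le b(p)\le2(p'/p)\,b(p')\qquad(0<p\le p'\le\tfrac12), \tag{5}$$
and the mirror statement on $[\frac12,1)$. It also gives
$$b\ge2/\sigma,\qquad q\le2/\sigma,\qquad -\frac{q(p)}{1-p}\le q'(p)\le\frac{q(p)}p. \tag{6}$$
Applying (5) on $[1/m,2/m]$ and on its mirror image, we obtain
$$J_f(r)\ge\tfrac1{16}\max\{y_r(1/m),\,y_r(1-1/m)\}^2. \tag{7}$$
Let $f_\tau$ be the convolution of $f$ with $N(0,\tau^2)$, which is log-concave. We denote its associated functions by $F_\tau,q_\tau,b_\tau$. For a random vector with density $\pi$, let $I=\int|\nabla\pi|^2/\pi$ be its Fisher information.

**Lemma 2.** *The following statements hold.*

*(a) If $0<r\le r'\le\sigma$, then $J_f(r)\le36(r/r')J_f(r')$. The same is true for $J_f^0$.*

*(b) $b_\tau\le b$ and $\min\{1,\tau b_\tau\}\ge y_\tau/64$.*

*(c) $m\tau^2I(f_\tau)\le3J_f^0(\tau)$.*

**Proof.** By reflection, it suffices to treat $p\le\frac12$ throughout.

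(a) Put $\Lambda=r'/r$, and let $p_0\in\{0,1/m\}$ be the lower limit of integration. For $p\le1/(2\Lambda)$, (5) gives $y_r(p)\le2y_{r'}(\Lambda p)$. These $p$ contribute at most $(4/\Lambda)\int_{p_0}^{1/2}y_{r'}^2$ to $\int_{p_0}^{1/2}y_r^2$. For larger $p$, use $y_r(p)\le2r/(\sigma p)$. Since $y_{r'}\ge r'/\sigma$, they contribute at most
$$\frac{8r'^2}{\Lambda\sigma^2}\le\frac{32}\Lambda\int_{1/4}^{1/2}y_{r'}^2.$$

(b) By Jensen's inequality, $f_\tau(x)=\mathbb E\,q(F(x+\tau G))\le q(F_\tau(x))$. Thus $b_\tau\le b$.

Now let $p\le\frac14$, $x=F_\tau^{-1}(p)$ and $\mu_\pm=\mathbb EF(x\pm\tau|G|)$. Then $\mu_++\mu_-=2p$ and $F(x)\le2p$. By (5), $f\ge b(2p)F$ almost everywhere to the left of $x$, so
$$f_\tau(x)\ge\tfrac12b(2p)\mu_-\ge\tfrac18b(p)\mu_-.$$
Gaussian integration by parts and Chebyshev's inequality for two increasing functions of $|G|$ also give
$$\tau f_\tau(x)=\tfrac12\mathbb E\Big[|G|\big(F(x+\tau|G|)-F(x-\tau|G|)\big)\Big]\ge\tfrac13(\mu_+-\mu_-).$$
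Use the first bound if $\mu_-\ge p/2$ and the second otherwise. This gives $\min\{1,\tau b_\tau(p)\}\ge y_\tau(p)/16$. For $p\in[\frac14,\frac12]$, combine this with $b_\tau(p)\ge b_\tau(\frac14)/4$ and $b(\frac14)\ge b(p)$.

(c) By (6), $I(f_\tau)=\int_0^1q_\tau'^2\le\int_0^1b_\tau^2$. We have $\tau b_\tau(\frac12)\le2/\sqrt{2\pi}<1$. So the set $\{p\le\frac12:\tau b_\tau(p)>1\}$ is either empty or an interval $(0,p_1)$ with $\tau b_\tau(p_1)=1$.

The function $F_\tau(x)e^{x^2/(2\tau^2)}$ is a Laplace transform, hence log-convex. With $p=F_\tau(x)<\frac12$, this means
$$\frac{d\,b_\tau^2}{d\log p}=2(\log F_\tau)''(x)\ge-\frac2{\tau^2}.$$
Therefore $\tau^2b_\tau(p)^2\le1+2\log(p_1/p)$ on $(0,p_1)$, and the integral of $\tau^2b_\tau^2$ over this interval is at most $3p_1$. We conclude that $\int\tau^2b_\tau^2\le3\int\min\{1,\tau^2b_\tau^2\}\le3\int y_\tau^2$. □

**Lemma 3.** *Let $z$ have $m\ge4$ independent entries with density $f_\tau$, and let $\rho\le\tau\le2\rho$. Then $\mathbb E\,e^{-W_\rho(z)}\le e^{-c_1J_f(\tau)}$ for an absolute constant $c_1>0$.*

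**Proof.** Put $U_{(j)}=F_\tau(z_{(j)})$. These are uniform order statistics. We attach an event $E_B$ and a quantile $p_B$ to each block.

- For a lower block $[a,4a]$, let $E_B=\{U_{(a)}\ge a/(8m),\ U_{(4a)}\le8a/m\}$ and $p_B=a/m$. Note that $8a/m\le\frac12$.
- For an upper block, take the mirror images.
- For the central block $[a,m+1-a]$, where $a=4^\ell>m/16$, let $E_B=\{U_{(a)}\ge a/(8m),\ U_{(m+1-a)}\le1-a/(8m)\}$ and $p_B=\frac12$.

We have $\mathbb P(U_{(a)}<a/(8m))\le\binom ma(a/(8m))^a\le(e/8)^a$. For lower blocks, Chernoff's bound gives $\mathbb P(U_{(4a)}>8a/m)\le e^{-a}$. In every case,
$$\mathbb P(E_B^c)\le2e^{-a}\le(2/e)^a\le e^{-c\nu_B}.$$
On $E_B$, integrating $(F_\tau^{-1})'=1/q_\tau$ and using (5) gives $\Delta_B\le C/b_\tau(p_B)$. By Lemma 2(b), $w_B\ge c\,y_\tau(p_B)$ there.

Set $x_B=\nu_By_\tau(p_B)^2\le\nu_B$, $S=\sum_Bx_B$ and $Z=\sum_Bx_B\mathbf 1_{E_B}$. Then $W_\rho(z)\ge cZ$. Splitting the integral in (4) at the points $4^j/m$ and $1-4^j/m$, $0\le j\le\ell$, and using (5), we also get $S\ge cJ_f(\tau)$. By Jensen's inequality, it remains to show $\mathbb Ee^{-Z}\le e^{-cS}$.

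The blocks with $\nu_B\le S/8$ have total size at most $(\frac83+1)S/8\le S/2$. The events $E_B$ of all other blocks hold together with probability at least $1-Ce^{-cS}$. So $\mathbb Ee^{-Z}\le e^{-S/2}+Ce^{-cS}$, which suffices when $S$ exceeds an absolute constant $S_0$.

For $S\le S_0$, we use $0\le Z\le S$ and $\mathbb EZ\ge cS$. Convexity gives $\mathbb Ee^{-Z}\le1-c(1-e^{-S})$, which is at most $e^{-c'S}$ for an absolute $c'>0$. □

**Theorem 1.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Under (C1) and (C2), with probability at least $1-\delta$:*

*(a) every iterate of Algorithm 2 satisfies $\|s_n-s^*\|\le\rho_n$, whatever the noise is;*

*(b) if (C3) also holds, the returned radius satisfies*
$$\rho_n\le\max\{r(C_1\bar D),\ 2^{-T}R\}.$$

*If only some of the channels satisfy (C3), then (b) holds with $J$ summed over those channels.*

**Proof.** The proof has three parts. Let $\mathcal N_n$ be the set of $k$-sparse vectors with entries in $(\rho_n/\sqrt k)\mathbb Z$ that lie within $\rho_n$ of $s^*$. A volume bound on each support gives $|\mathcal N_n|\le\binom dk7^k\le e^{3D}$. We may suppose that the vectors $\zeta$ of all iterations are drawn in advance. Put $u=5\bar D$.

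**Claim 1:** With probability at least $1-\delta$, inequalities (8)–(10) below, and (11) under (C3), hold for all $n<T$ and all $s\in\mathcal N_n$.

Fix $n$ and $s$, and put $\rho=\rho_n$, $h=s^*-s$ and $\tau=(\rho^2+\|h\|^2)^{1/2}\in[\rho,2\rho]$. With the $\zeta$ of iteration $n$, define
$$g=\frac{Ah+\rho\zeta}\tau,\qquad \Gamma=\rho A-\zeta h^\top,\qquad \zeta'=\zeta-\frac\rho\tau g.$$
Then $z=t-As+\rho\zeta=\epsilon+\tau g$. Let $\psi=\psi_\rho(z)$ and $W=W_\rho(z)$.

The jointly Gaussian objects $\Gamma$ and $\zeta'$ are uncorrelated with $g$, so they are independent of $(\epsilon,g)$. Given $(\epsilon,g)$, the vector $\Gamma^\top\psi$ is centered Gaussian with covariance $\|\psi\|^2(\rho^2I+hh^\top)\preceq\tau^2\|\psi\|^2I$. Likewise, $\langle\zeta',\psi\rangle$ is centered Gaussian with variance at most $\|\psi\|^2$.

There are at most $e^{2D}$ sets of $\min\{2k,d\}$ coordinates. By Lemma 1 and Gaussian concentration, each of the following fails with probability at most $e^{-u}$:
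$$\langle g,\psi\rangle\ge W/5-100u, \tag{8}$$
$$\langle\zeta',\psi\rangle\ge-C\sqrt{\bar DW}, \tag{9}$$
$$\max_{|S|\le2k}\|(\Gamma^\top\psi)_S\|\le C\rho\sqrt{\bar DW}. \tag{10}$$
Under (C3), Lemma 3 and independence give $\mathbb Ee^{-W}\le e^{-c_1J(\rho)}$. Channels that violate (C3) can be dropped here, since $W_i\ge0$. Hence
$$W\ge c_1J(\rho)-u \tag{11}$$
also fails with probability at most $e^{-u}$. The total failure probability is at most $4Te^{3D-u}\le\delta$.

**Claim 2:** On this event, every iterate $s_n$ belongs to $\mathcal N_n$.

This is clear for $n=0$. Suppose that $s_n\in\mathcal N_n$ and that the algorithm does not stop, so that $W\ge C_0\bar D$. If $C_0$ is large, (8) and (9) give
$$\langle\zeta,\psi\rangle=\frac\rho\tau\langle g,\psi\rangle+\langle\zeta',\psi\rangle\ge\frac W{20}.$$
Since $\rho A^\top\psi=\Gamma^\top\psi+\langle\zeta,\psi\rangle h$, we have
$$x_n-s^*=\frac{\Gamma^\top\psi}{\langle\zeta,\psi\rangle}.$$
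Let $x_n'$ be the thresholded vector before rounding, and let $S$ be the union of the supports of $x_n'$ and $s^*$. Then $x_n'$ is a best $k$-sparse approximation of $(x_n)_S$. By (10), for large $C_0$,
$$\|x_n'-s^*\|\le2\|(x_n-s^*)_S\|\le C\rho_n\sqrt{\bar D/W}\le\rho_{n+1}/2.$$
Rounding adds at most $\rho_{n+1}/2$. Thus $s_{n+1}\in\mathcal N_{n+1}$, which proves (a).

**Claim 3:** On the same event, (b) holds.

If the algorithm stops at $n<T$, then $W<C_0\bar D$. By (11), $J(\rho_n)<C_1\bar D$ with $C_1=\max\{1,(C_0+5)/c_1\}$. Since $J$ is nondecreasing, $\rho_n\le r(C_1\bar D)$. □

In particular, adding a channel with at least four measurements never weakens the guarantee, however bad its noise is. We now turn to lower bounds.

**Lemma 4.** *There are an absolute constant $c_2>0$ and a finite set $V$ of $k$-sparse unit vectors, depending only on $k$ and $d$, with the following property. Let the matrices be Gaussian as in (C1), and let $s^*$ be uniform on $rV$, independently of them. Let $\epsilon_1,\dots,\epsilon_N$ be independent of each other and of $(A,s^*)$, with bounded densities and finite second moments. If*
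$$\sum_{i=1}^N\int_0^r\tau I(\epsilon_i+\tau g)\,d\tau\le c_2D,$$
*then every estimator has error at least $r/4$ with probability at least $\frac14$.*

**Proof.** The Varshamov–Gilbert bound and its sparse version ([17], Lemmas 4.7 and 4.10) give a $\frac12$-separated set $V$ with $|V|\ge2$ and $\log|V|\ge cD$. When $D$ is bounded, two opposite vectors suffice.

Each $t_i$ has the law of $\epsilon_i+rg$. Writing $\operatorname{Ent}$ for differential entropy, the mutual information between $s^*$ and $(A,t)$ is
$$\operatorname{Ent}(t\mid A)-\operatorname{Ent}(\epsilon)\le\sum_i\big[\operatorname{Ent}(\epsilon_i+rg)-\operatorname{Ent}(\epsilon_i)\big]=\sum_i\int_0^r\tau I(\epsilon_i+\tau g)\,d\tau.$$
The equality is de Bruijn's identity (see [18]). For small $c_2$, the right side is at most $\frac1{10}\log|V|$. By Fano's inequality, any rule for identifying $s^*$ then errs with probability at least $\frac14$. An estimate with error below $r/4$ would identify it. □

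The next lemma explains the limits of integration in (2). An uncertain offset and gain are enough to erase the additional information in the extreme quantiles.

**Lemma 5.** *Let $\xi$ have $m\ge4$ independent entries with a log-concave density $f$ of median zero. Independently of $\xi$ and of each other, let $\alpha/\sigma_f$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $\beta$ have density $2\sin^2(\pi x)$ on $[1,2]$. Then $X=\alpha\mathbf 1+\beta\xi$ satisfies*
$$\tau^2I(X+\tau g)\le CJ_f(\tau)\qquad\text{for all }\tau>0.$$

**Proof.** Put $\sigma=\sigma_f$ and $K=m\int_{1/m}^{1-1/m}b^2$. By (5) and (6),
$$1/\sigma+b(1/m)+b(1-1/m)\le C\sqrt K. \tag{12}$$

**Claim 1:** If $f$ is smooth and positive, then $I(X)\le CK$.

Let $\phi=-f'/f=-q'\circ F$. Differentiating the density of $X$ gives
$$I(X)=\sum_{j=1}^m\mathbb E\Big(\mathbb E[\phi(\xi_j)/\beta\mid X]\Big)^2. \tag{13}$$
Put $x_-=F^{-1}(1/m)$ and $x_+=F^{-1}(1-1/m)$, and split $\phi=\phi^0+\phi^++\phi^-$, where
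$$\phi^+=\phi\,\mathbf 1_{\{x>x_+,\ \phi>0\}},\qquad \phi^-=\phi\,\mathbf 1_{\{x<x_-,\ \phi<0\}}.$$
By (6), $|\phi^0|\le b\circ F$ on $[x_-,x_+]$ and $|\phi^0|\le3/\sigma$ elsewhere. So replacing $\phi$ by $\phi^0$ in (13) gives at most $m\,\mathbb E\phi^0(\xi_1)^2\le CK$.

To treat $\phi^+$, introduce the affine function
$$v(x)=v_0+v_1x=\frac{x-x_-}{x_+-x_-}.$$
Here $v_0\in[0,1]$, and $0<v_1\le4/\sigma$ because $f\le2/\sigma$. Both tails of $f$ have hazard rate at least $2/\sigma$, so
$$\mathbb E\big[v(\xi_1)^2;\ \xi_1\notin[x_-,x_+]\big]\le C/m. \tag{14}$$
Since $v\ge1$ to the right of $x_+$ and $v\le0$ to the left of $x_-$, we have $0\le\phi^+\le v(\phi-\phi^0)$. Therefore
$$0\le\sum_j\mathbb E[\phi^+(\xi_j)/\beta\mid X]\le\mathbb E[Y/\beta\mid X]-\mathbb E[Y^0/\beta\mid X], \tag{15}$$
where $Y=\sum_j\big((v\phi)(\xi_j)-v_1\big)$ and $Y^0=\sum_j\big((v\phi^0)(\xi_j)-v_1\big)$.

The variable $Y/\beta$ is obtained by applying $v_0\partial_\alpha+v_1\partial_\beta$ to the logarithm of the conditional density of $X$ given $(\alpha,\beta)$. Let $\Pi$ be the density of $(\alpha,\beta)$, which is continuously differentiable with compact support. Integration by parts gives
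$$\mathbb E[Y/\beta\mid X]=-\mathbb E\big[(v_0\partial_\alpha+v_1\partial_\beta)\log\Pi\mid X\big].$$
The $L^2$ norm of this variable is at most $C/\sigma$.

By (14), the variance of $Y^0$ is at most $K+C/\sigma^2$. Also
$$\int_{x_-}^{x_+}v\phi f\,dx=-f(x_+)+v_1(1-2/m),$$
so (14) gives $|\mathbb EY^0|\le mf(x_+)+C/\sigma=b(1-1/m)+C/\sigma$.

By (12), the sum in (15) thus has $L^2$ norm at most $C\sqrt K$. Its terms are nonnegative, so the sum of their squares is at most the square of their sum. Hence replacing $\phi$ by $\phi^+$ in (13) gives at most $CK$. Reflection gives the same bound for $\phi^-$, and the claim follows.

**Claim 2:** For every log-concave $f$, $\ \tau^2I(X+\tau g)\le C\min\{\tau^2K,\ J_f^0(\tau)\}$.

Apply Claim 1 to $f_\eta$, recentered at its median, and call the resulting vector $X_\eta$. Convolution decreases Fisher information and $b_\eta\le b$, so $I(X_\eta+\tau g)\le CK$. As $\eta\to0$, the median and scale of $f_\eta$ converge to those of $f$, and $X_\eta\to X$ in law. The density of $X_\eta+\tau g$ and its gradient then converge pointwise. Fatou's lemma gives $I(X+\tau g)\le CK$.

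For the other bound, use the convexity of Fisher information and apply Lemma 2(c) conditionally on $(\alpha,\beta)$. The gain $\beta\ge1$ only decreases $b$.

**Claim 3:** $\min\{\tau^2K,J_f^0(\tau)\}\le33J_f(\tau)$.

If $\tau b\le1$ on $[1/m,1-1/m]$, then $\tau^2K=J_f(\tau)$. Otherwise $y_\tau=1$ at an endpoint of this interval, and (7) gives $J_f(\tau)\ge\frac1{16}$. Then $J_f^0(\tau)\le J_f(\tau)+2\le33J_f(\tau)$. □

Given log-concave densities $f_1,\dots,f_N$ with medians $\mu_1,\dots,\mu_N$, let $\mathcal T$ be the following class of noise models satisfying (C3). In channel $i$, the entries have the law of
$$\mu_i+\alpha_i+\beta_i(\xi-\mu_i),\qquad \xi\sim f_i,\quad |\alpha_i|\le\sigma_i,\quad 1\le\beta_i\le2.$$
An estimator designed for $\mathcal T$ knows every type, and it knows the offsets and gains roughly. Within $\mathcal T$, the function $r(\cdot)$ changes by a factor of at most $2$.

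**Theorem 2.** *Assume (C1) and (C2), and let $J$ be computed from log-concave densities $f_1,\dots,f_N$. There is an absolute constant $c_3>0$ with the following property. Suppose that $r>0$ satisfies*
$$\text{(a)}\ \int_0^rJ(\tau)\,\frac{d\tau}\tau\le c_3D\qquad\text{or}\qquad\text{(b)}\ J(r)\le c_3k.$$
*Then, for every estimator, there are a $k$-sparse $s^*$ of norm $r$ and a model in $\mathcal T$ for which the error is at least $r/6$ with probability at least $\frac15$.*

**Proof.** Draw the pairs $(\alpha_i,\beta_i)$ independently as in Lemma 5. It suffices to bound the probability on average over these pairs and over $s^*$. In case (a), the bound follows from Lemmas 4 and 5.

In case (b), let $s^*$ be uniform on the sphere of radius $r$ in the first $k$ coordinates, and work in $\mathbb R^k$. A channel with $\sigma_i<r$ has $J_i(r)\ge M_i/2$ by (6). For small $c_3$, these channels have at most $k/100$ rows in total. Let $P$ be the orthogonal projection onto the span of their rows. Reveal their matrices, their noises and $Ps^*$ to the estimator. These determine their observations.

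By Markov's inequality, $r'=\|s^*-Ps^*\|\ge r/\sqrt2$ with probability at least $49/50$. Conditionally, $s^*-Ps^*$ is uniform on a sphere of radius $r'$ in a space of dimension $k'\ge k/2$. Represent it as a uniformly random rotation of a uniform point of $r'V$, where $V$ is the set of Lemma 4 for dimension and sparsity $k'$. Reveal the rotation too.

The other channels now form model (1) in dimension $k'$. Each has $\sigma_i\ge r$, so Lemma 2(a) gives $\int_0^rJ_i(\tau)\,d\tau/\tau\le36J_i(r)$. Lemmas 4 and 5 apply if $c_3$ is small. The error is therefore at least $r/(4\sqrt2)\ge r/6$ with probability at least $\frac{49}{50}\cdot\frac14\ge\frac15$. □

When $k=d$, we have $D=k$. Theorems 1 and 2(b) then bound the error in terms of the same function $r(\cdot)$, without (C4). Under (C4), the bounds match for every $k$.

**Corollary 1.** *Assume (C1)–(C4). Let $T\le e^D$, $r_*\le R\le2^Tr_*$ and $\delta=e^{-D}/10$.*

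*(a) For every $k$-sparse signal with $\|s^*\|\le R$ and every model in $\mathcal T$, Algorithm 2 has error at most $Cr_*$ with probability at least $1-\delta$. This accuracy is reached within $\lceil\log_2(R/r_*)\rceil$ iterations.*

*(b) For every estimator, some such signal and model give error at least $cr_*$ with probability at least $\frac15$.*

**Proof.** Here $\bar D\le6D$, and $J(r_*)=D$ by continuity. Take $c_0=1/(216C_1)$. By (C4) and Lemma 2(a), $J(r_*/c_0)\ge6C_1D$. So $r(C_1\bar D)\le2r_*/c_0$ throughout $\mathcal T$, and Theorem 1 gives (a).

Lemma 2(a) also gives $\int_0^rJ(\tau)\,d\tau/\tau\le36Dr/r_*$ for $r\le r_*$. Theorem 2(a) with $r=cr_*$ gives (b). □

Thus knowing the types does not improve the rate. The next theorem bounds what can be gained by knowing the laws exactly.

**Theorem 3.** *Assume (C1)–(C4). For every estimator, even one that knows $f_1,\dots,f_N$, there is a $k$-sparse $s^*$ with $\|s^*\|\le r_*$ for which the error is at least*
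$$\frac{c\,r_*}{\sqrt{1+N/D}}$$
*with probability at least $\frac14$.*

**Proof.** Let $\Lambda=C_2\sqrt{1+N/D}$ with $C_2>1$, and put $r=r_*/\Lambda$. For channel $i$, write $J_i^0=J_{f_i}^0$ with $m=M_i$, and let $e_i$ be the larger of $y_r(1/M_i)$ and $y_r(1-1/M_i)$. By (5),
$$J_i^0(r)-J_i(r)\le2\int_0^1\min\{1,4e_i^2/x^2\}\,dx\le8e_i.$$
If $\Lambda e_i\le1$, then (7) gives $\Lambda e_i\le4\sqrt{J_i(r_*)}$. If $\Lambda e_i>1$, then (7) and Lemma 2(a) give
$$\frac1{16}\le J_i(r/e_i)\le\frac{36J_i(r_*)}{\Lambda e_i}.$$
In both cases, $\Lambda e_i\le C\big(J_i(r_*)+\sqrt{J_i(r_*)}\big)$. Lemma 2(a) also gives $J(r)\le36D/\Lambda$. Summing and using the Cauchy–Schwarz inequality, we obtain
$$\sum_iJ_i^0(r)\le\frac{C(D+\sqrt{ND})}{\Lambda}\le\frac{CD}{C_2}.$$
By Lemma 2(a) and (c), the sum in Lemma 4 is at most $108\sum_iJ_i^0(r)$. That lemma applies once $C_2$ is large. □

Example 1 below shows that this factor is sharp. Finally, we show that (C2) cannot be weakened, even for Gaussian noise. Formula (2) still makes sense when $M_i=3$.

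**Theorem 4.** *Assume (C1) and $M_i=3$ for all $i$. Let $L\ge2$ be an integer, and let $N$ be sufficiently large in terms of $L$ and $D$. There is $r>0$ with the following property. For every estimator, there are a $k$-sparse $s^*$ of norm $r$ and Gaussian densities $f_1,\dots,f_N$ satisfying (C3) and (C4) such that*
$$r\asymp r_*\sqrt{L/\log L}$$
*and the error is at least $r/4$ with probability at least $\frac15$.*

**Proof.** Choose the laws independently at random. Let the standard deviation $\gamma_i$ equal $2^{-j}$ with probability $\omega4^{-j}$ for $0\le j<L$, where $\omega\in[\frac34,1]$ is the normalizing constant. Given $\gamma_i$, let the mean be $N(0,(1-\gamma_i^2)/3)$.

The component of $\epsilon_i$ along $(1,1,1)/\sqrt3$ is then standard Gaussian. It is independent of the component in the orthogonal plane, which has density
$$\pi_L(x)=\frac\omega{2\pi}\sum_{j<L}e^{-4^j|x|^2/2},\qquad x\in\mathbb R^2.$$
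We bound $\int|\nabla\pi_L|^2/\pi_L$ on three regions.

- On $2^{-L}\le|x|\le1$, we have $|\nabla\pi_L|\le C/|x|$ and $\pi_L\ge c\log(e/|x|)$. The contribution is at most $C\log L$.
- On $|x|<2^{-L}$, we have $|\nabla\pi_L|\le C2^L$ and $\pi_L\ge c$. The contribution is at most $C$.
- On $|x|>1$, the Cauchy–Schwarz inequality bounds the integrand by $C\sum_j16^j|x|^2e^{-4^j|x|^2/2}$. The contribution is at most $C$.

Hence $I(\epsilon_i+\tau g)\le I(\epsilon_i)\le C\log L$, and Lemma 4 applies with $r^2=cD/(N\log L)$.

On the other hand, $J_i(\tau)\asymp\tau^2/\gamma_i^2$ for $\tau\le2^{-L}$, and $\mathbb E\gamma_i^{-2}=\omega L$. For large $N$, with probability at least $19/20$ we have $\sum_i\gamma_i^{-2}\asymp NL$. In that case $r_*^2\asymp D/(NL)$ and (C4) holds. This event and the error event of Lemma 4 occur together with probability at least $\frac14-\frac1{20}=\frac15$. Some realization of the laws and the signal therefore has all the stated properties. □

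## 3. Examples

In this section, we compute the rate for several noise laws.

**Example 1.** *Let every channel have $m\ge4$ measurements, with $f_i$ uniform on $[-\frac12,\frac12]$, and let $Nm\ge CD$. The minimax rate on $\mathcal T$ is*
$$r_*\asymp\frac D{Nm}\sqrt{1+N/D}.$$
*If the offsets and gains are known, error $CD/(Nm)$ is attainable with probability at least $\frac9{10}$.*

Indeed, $b(p)=1/\min\{p,1-p\}$, so $J_i(r)\asymp\min\{mr,m^2r^2\}$ for $r\le1$. This gives the formula for $r_*$ and verifies (C4), so Corollary 1 applies.

With known offsets and gains, use consistent reconstruction (see [19]): return any $k$-sparse $s$ whose residuals all lie in the supports of their noise laws. Let $r=C_3D/(Nm)\le1$, with $C_3$ large. Let $A'$ consist of the rows whose noise lies within $r$ of the upper end of its support. Each row is selected independently with probability at least $r/2$, so $A'$ has $m'\ge C_3D/4$ rows with probability at least $19/20$. Given the noise, $A'$ is Gaussian.

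For a fixed unit vector $v$, Gaussian concentration gives $\|(A'v-\mathbf 1)_+\|\ge c\sqrt{m'}$ with probability at least $1-e^{-cm'}$. Also, $A'$ has norm at most $2\sqrt{m'}$ on all $2k$-sparse vectors with probability at least $1-e^{-cm'}$. Take a net of small constant mesh on the unit sphere of each support, with $e^{CD}$ points in total. For large $C_3$, with probability at least $19/20$, every $2k$-sparse unit vector $v$ then has $\max_j(A'v)_j>1$.

If $\|s-s^*\|\ge r$, choosing $v$ in the direction of $s^*-s$ shows that some residual lies outside its support. Hence $\|s-s^*\|<r$. So the factor in Theorem 3 is attained for every $N$.

**Example 2.** Let all channels have $m\ge4$ measurements and the same law, which is not known to be shared. Assume that $Nm/D$ exceeds a large constant. For Gaussian, Laplace and logistic laws, $\int_0^1b^2<\infty$. For the gamma law of shape $a\in[1,2]$, we have $b(p)\asymp p^{-1/a}$ on $(0,\frac12]$ and $b\asymp1$ on $[\frac12,1)$. Substitution in (2) gives Table 1.

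**Table 1.** Minimax rates at unit noise scale. In the gamma rows, the constants may depend on $a$.

| Noise law | $r_*$ for $N\le D$ | $r_*$ for $N\ge D$ |
|---|---|---|
| Gaussian, Laplace, logistic | $\sqrt{D/(Nm)}$ | $\sqrt{D/(Nm)}$ |
| Uniform, exponential | $D/(Nm)$ | $m^{-1}\sqrt{D/N}$ |
| Gamma, $1<a<2$ | $(D/(Nm))^{1/a}$ | $m^{-1/a}\sqrt{D/N}$ |
| Gamma, $a=2$ | $\sqrt{D/(Nm\log(Nm/D))}$ | $\sqrt{D/(Nm\log m)}$ |

For noise with a sharp edge, the error falls like $1/N$ until there are about $D$ channels, and like $1/\sqrt N$ afterwards. For Gaussian noises of different levels, as in the experiments of [1], conditions (C1)–(C4) give $r_*\asymp\big(D/\sum_iM_i\sigma_i^{-2}\big)^{1/2}$.

## 4. Conclusions

Under (C1)–(C4), with the sparsity and a crude norm bound given, we have determined the minimax rate for recovery from any number of channels with different unknown log-concave noises. A parallel algorithm attains it, and knowing the noise types does not improve it. Exact knowledge of the laws gains only a constant factor when $N\le CD$, and can gain a factor of order $\sqrt{N/D}$ beyond that. Four measurements per channel suffice for these conclusions, and three do not suffice to attain the rate.

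The proofs use Gaussian matrices, exact sparsity and independence of the noise from the matrices. The constants have not been optimized, and we report no numerical experiments. For $k\ll d$, the rate without (C4) remains open.
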